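\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{float}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Adv}{\hat{A}}
\newtcolorbox{takeaway}{colback=black!5,colframe=black!65,boxrule=0pt,
  leftrule=2.4pt,arc=2pt,fontupper=\small}

\title{\bfseries One Substitution Fixes the GRPO Update:\\[2pt]
A Simpler Proof of the Group-Standard-Deviation Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a language model is trained on answers marked right or wrong, Group
Relative Policy Optimization (GRPO) takes a step with a simple shape. It is the
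standard deviation of the marks times the difference between the mean
log-probability gradients of the right and the wrong answers. Bay and Yearick
call this the \emph{group-standard-deviation identity}. The usual proof works
out the weight on the right answers, the weight on the wrong answers, and the
standard deviation, and finds that all three agree. This paper proves that they
agree without working out any of them. Centering makes the step a multiple of
the difference, and putting the rewards in place of the gradients shows which
multiple. The formula for the standard deviation, an input to the usual proof,
becomes a consequence. The same two steps apply to arbitrary real rewards.
\end{abstract}

\noindent\textbf{\textit{Keywords}} GRPO $\cdot$ reward normalization $\cdot$
standard deviation $\cdot$ difference of means $\cdot$ RLVR

\section{Introduction}

A model learning to solve a problem tries it several times, and a checker marks
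each try. GRPO \citep{shao} then gives every try a weight, positive for a
success and negative for a failure, and moves the model along the weighted sum
of the log-probability gradients.

Take ten tries, two of them successful. Each success receives weight $0.2$, for
a total of $0.4$. Each failure receives weight $-0.05$, for a total of $-0.4$.
The standard deviation of the ten marks is also $0.4$. The main theorem of
\citet[Theorem~1]{bay} says that this always happens: for a group of $G$
responses containing both outcomes, the update is
\begin{equation}
\label{eq:headline}
g\;=\;\sigma\,(\bar s_+-\bar s_-),
\end{equation}
where $\sigma$ is the standard deviation of the rewards and $\bar s_\pm$ are the
mean gradients of the two classes. Their proof, like the equally short
derivations in \citep{thrampoulidis,decugis}, repeats the example in symbols. It
evaluates both totals and compares them with the Bernoulli formula for $\sigma$.

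\begin{takeaway}
\textbf{The idea.} Weights that sum to zero and are constant on two classes
compute a multiple of the difference of class means, whatever they are applied
to. Apply them to the centered rewards. The weighted sum is $\sigma$ by
definition and the difference is $1$, so the multiple is $\sigma$.
\end{takeaway}

\paragraph{This paper.} The box is a complete argument for \eqref{eq:headline}.
The contributions are:
\begin{enumerate}
\item \textbf{A proof by one substitution} (\S\ref{sec:proof},
Theorem~\ref{thm:identity}). The identity is proved without evaluating the mean
reward, the variance, or either advantage. Each remaining clause of the theorem,
including the closed form of $\sigma$, then takes a line. Only the definitions
are used.
\item \textbf{The same proof without binary rewards} (\S\ref{sec:real},
Proposition~\ref{prop:real}). Since the Bernoulli variance formula is never
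invoked, the argument also covers partial credit, a case that \citep{bay} leaves
aside.
\end{enumerate}

\section{One Group, Two Classes}
\label{sec:setup}

The setting is that of \citep{bay}: one prompt $x$, one fixed group of responses
$y_1,\dots,y_G$, and one on-policy step without clipping or a KL penalty.

\paragraph{Advantages and the update.} Response $i$ has reward $R_i$ and score
$s_i=\nabla_\theta\log\pi_\theta(y_i\mid x)$, a vector of any dimension. Define
\begin{equation}
\label{eq:defs}
\mu=\frac1G\sum_i R_i,\qquad
\sigma=\sqrt{\frac1G\sum_i(R_i-\mu)^2},\qquad
\Adv_i=\frac{R_i-\mu}{\sigma},\qquad
g=\frac1G\sum_i\Adv_i\,s_i .
\end{equation}
If $\sigma=0$, the advantages are taken to be $0$. This is the usual convention,
and it is the value obtained with any denominator $\sigma+\varepsilon$,
$\varepsilon>0$. As in the proof in \citep{bay}, a \emph{baseline} is a number
added to all the rewards before \eqref{eq:defs} is applied. It may depend on the
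group.

\paragraph{Class means.} Binary rewards split the group into $k$ correct
responses ($R_i=1$) and $G-k$ incorrect ones ($R_i=0$). For a list
$v_1,\dots,v_G$ of numbers or vectors, $\bar v_+$ and $\bar v_-$ denote its means
over these two classes.

\section{The Rewards Determine the Coefficient}
\label{sec:proof}

The statement below contains every clause of \citep[Theorem~1]{bay}.

\begin{theorem}[The group-standard-deviation identity]
\label{thm:identity}
For binary rewards with $0<k<G$,
\[
g\;=\;\sigma\,(\bar s_+-\bar s_-).
\]
Moreover, for every $0\le k\le G$:
\begin{enumerate}
\item[(a)] $\sigma=\sqrt{k(G-k)}/G$, and $g=0$ if $k\in\{0,G\}$;
\item[(b)] no baseline changes $g$;
\item[(c)] for a Bernoulli-logit prompt with success probability $p$, where
$R_i=y_i$ and $s_i=y_i-p$, the update is $g=\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
The weights $\Adv_i/G$ sum to zero, so they total some $c$ on the correct class
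and $-c$ on the incorrect class. They are constant on each class, so for every
list $v$,
\begin{equation}
\label{eq:balance}
\frac1G\sum_i\Adv_i\,v_i\;=\;c\,(\bar v_+-\bar v_-).
\end{equation}
At $v_i=R_i-\mu$ this reads $\sigma^2/\sigma=c\cdot1$. Hence $c=\sigma$, and
$v_i=s_i$ gives the identity.

\smallskip
(a) If $0<k<G$, the definition of $c$ gives
$\sigma^2=\sigma c=\frac kG\big(1-\frac kG\big)$. Otherwise every $R_i$ equals
$\mu$, so $\sigma=0$ and $g=0$.

(b) A baseline leaves every $R_i-\mu$ unchanged.

(c) Here $\bar s_+-\bar s_-=1$ if $0<k<G$, and (a) covers the other two values
of $k$.
\end{proof}

\paragraph{What has been removed.} The shortest of the earlier derivations
\citep{thrampoulidis,bay,decugis} need three separate evaluations:
\[
\sum_{i:R_i=1}\frac{\Adv_i}{G}=\frac kG\cdot\frac{1-\mu}{\sigma},\qquad
\sum_{i:R_i=0}\frac{\Adv_i}{G}=-\frac{G-k}{G}\cdot\frac{\mu}{\sigma},\qquad
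\frac1G\sum_i(R_i-\mu)^2=\mu(1-\mu).
\]
They then use $\mu=k/G$ to match the first two, and the third to simplify the
common value. The proof above replaces this with two facts that hold for any
rewards: deviations from the mean sum to zero, and their mean square is
$\sigma^2$. These are the definitions of $\mu$ and $\sigma$. Only the first
evaluation survives, and only to express $\sigma$ through $k$ and $G$
(Table~\ref{tab:steps}).

\begin{table}[H]
\centering
\small
\begin{tabular}{@{}lccc@{}}
\toprule
 & \textbf{Direct evaluation} & \multicolumn{2}{c}{\textbf{This proof}}\\
\cmidrule(l){3-4}
\textbf{Step} & \citep{thrampoulidis,bay,decugis} & the identity & with (a)--(c)\\
\midrule
Evaluate the weight on the correct class   & yes & no & yes\\
Evaluate the weight on the incorrect class & yes & no & no\\
Match the two expressions                  & yes & no & no\\
Supply the Bernoulli variance formula      & yes & no & no (it follows)\\
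\addlinespace
Use $\sum_i\Adv_i=0$ & for the baseline in \citep{bay} & yes & yes\\
Substitute $v_i=R_i-\mu$                   & no & yes & yes\\
\bottomrule
\end{tabular}
\caption{The steps of the two proofs. The upper rows are calculations specific
to binary rewards. The lower rows restate the definitions \eqref{eq:defs}.}
\label{tab:steps}
\end{table}

\paragraph{The three methods.} Dr.\,GRPO \citep{liu} omits the denominator in
$\Adv_i$, which multiplies the update by $\sigma$ and gives
$\sigma^2(\bar s_+-\bar s_-)$. The dynamic sampling of DAPO \citep{yu} keeps a
group when $0<k<G$, which by (a) means $\sigma>0$. This recovers the comparison
of the three methods in \citep{bay}.

\section{The Same Proof with Partial Credit}
\label{sec:real}

For real rewards, let the two classes be $\{i:R_i>\mu\}$ and $\{i:R_i<\mu\}$, and
let $\bar v_+$ and $\bar v_-$ be the class means with weights proportional to
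$|R_i-\mu|$. For binary rewards these are the means of \S\ref{sec:setup}.

\begin{proposition}[The identity for real rewards]
\label{prop:real}
If $R_1,\dots,R_G$ are real numbers, not all equal, then
\[
g\;=\;\sigma\,\frac{\bar s_+-\bar s_-}{\bar R_+-\bar R_-}.
\]
\end{proposition}

\begin{proof}
The weights $\Adv_i/G$ sum to zero, so they total some $c>0$ on the first class
and $-c$ on the second. Each class mean therefore has weights $|\Adv_i|/(Gc)$,
and \eqref{eq:balance} holds. Taking $v_i=R_i-\mu$ gives
$\sigma=c\,(\bar R_+-\bar R_-)$, where $\sigma>0$. Taking $v_i=s_i$ finishes the
proof.
\end{proof}

For example, the rewards $(0,\frac12,1)$ have $\bar R_+-\bar R_-=1$, so
$g=\sigma\,(s_3-s_1)$. Here $\sigma^2=\frac16$ while $\mu(1-\mu)=\frac14$. Thus
\eqref{eq:headline} holds for this group even though the variance formula behind
its usual proof fails.

\section{Related Work}
\label{sec:related}

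\paragraph{Earlier forms of the identity.} The name and the formulation followed
here are those of \citet{bay}. The finite-group formula appears earlier in
\citet[\S2]{thrampoulidis}, who cite \citet{deng} for it and obtain it from the
two explicit advantage values. \citet{mroueh} writes GRPO as a weighted
contrastive loss. The corresponding factorization of the objective is given by
\citet[Proposition~1]{disco} for the population and by \citet{wu} for a finite
group. The latter also remark that the contrastive reading extends to continuous
rewards.

\paragraph{Balanced weights.} The first step of the proof is a known observation.
The closest treatment is that of \citet[\S2.1]{decugis}, who split an update into
a positive and a negative mass and note that equal masses make the advantages sum
to zero. For GRPO they evaluate both masses and use the Bernoulli variance (their
Appendix~C.1), as do \citet[Appendix~A.2]{lilanqi}. What the present proof adds
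to these derivations is to leave the common mass unknown and to identify it by
substituting the rewards for the scores.

\paragraph{Covariances and slopes.} \citet{han} treat the centered update as a
sample covariance, and \citet{zhou} write it as a sum over pairs of responses. In
covariance language, \eqref{eq:headline} is the textbook fact that the
least-squares slope on a binary regressor is a difference of means
\citep[Problem~19.4]{ding}. The ratio in Proposition~\ref{prop:real} is a
weighted form of the two-group slope of \citet{wald}. These viewpoints also lead
to proofs, through a double-sum identity or through the solution of a
least-squares problem. Neither tool is needed in \S\ref{sec:proof}. Finding an
unknown constant from one test input is a standard device, and no priority is
claimed for it or for the statistical fact.

\section{Discussion}

The proof traces each feature of the update to one ingredient.
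\begin{itemize}
\item \textbf{Centering gives the difference.} It puts opposite total weights on
the two classes.
\item \textbf{Standardizing gives the factor $\sigma$.} The weights, applied to
the centered rewards, return $\sigma^2/\sigma$.
\item \textbf{Binary rewards give plain means and a unit gap.} Without them the
means are weighted and the gap $\bar R_+-\bar R_-$ appears as a denominator.
\end{itemize}

\paragraph{Limitations.} The earlier proofs already take only a few lines, so the
saving in length is small. The simplification lies in the calculations removed
in Table~\ref{tab:steps}. The scope is that of the original theorem, a single
on-policy step on a single group. The large-group expansions and the experiments
of \citep{bay} are separate results and are not revisited.

\section{Conclusion}

For right-or-wrong rewards, GRPO applies a fixed multiple of a difference of
class means to the scores. Applying it to the centered rewards shows that the
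multiple is $\sigma$. That substitution proves the group-standard-deviation
identity, and the formula $\sigma=\sqrt{k(G-k)}/G$ follows from it.

\end{document}
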